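# Effect of Triangles on the Residual Error in an Associative Memory Model

Claude

*Autonomous unpublished manuscript*

We study how many errors survive in a Hopfield network that stores $m=\alpha d$ random vectors on a $d$-regular graph and starts with a small constant fraction of arbitrary errors. Komlós and Paturi bounded the surviving fraction by $e^{-cd/(m+\mu)}$, where $\mu$ is the second largest absolute value of an eigenvalue. We remove $\mu$ from this bound and shorten the convergence time whenever the second eigenvalue is at most $\theta d$, $\theta<1/2$. For sparse networks with $d^{7/8}\le m\le cd/\log d$, we then determine the worst-case residual error to three terms. The first does not depend on the graph, and the second is proportional to its density of triangles. The third has the order at which the outcome begins to depend on the initial state.

## 1. Introduction

An *associative memory* reconstructs a stored item from a damaged copy of it. In Hopfield's model [8], the reconstruction is carried out by $n$ neurons, each in state $+1$ or $-1$. We place the neurons at the vertices of a simple $d$-regular graph $G$. To store the *fundamental memories* $v^1,\dots,v^m\in\{\pm1\}^n$, we give each edge $jk$ the weight

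$$W_{jk}=\sum_{i=1}^m v^i_jv^i_k ,$$

and put $W_{jk}=0$ for all other pairs. The memories are chosen independently and uniformly. The ratio $\alpha=m/d$ is called the *load*.

When neuron $j$ is updated in state $x$, it takes the value $\operatorname{sgn}(Wx)_j$, where $\operatorname{sgn}0=+1$. A *synchronous* step updates all the neurons together. In *asynchronous* operation they are updated singly, each infinitely often. The *energy* $\mathscr E(x)=-\frac12(x,Wx)$ then never rises, and the system arrives at a *stable* state, one that no update changes.

The stored vectors disturb one another, so a heavily loaded system does not recall them perfectly. The fraction of neurons that are wrong in the long run is the *residual error*.

*Worst-Case Errors.* We let an adversary who knows all the weights choose the initial errors. Each starting point near a memory has its own limiting behaviour. We ask for the largest and the smallest residual error that can result, and for the property of $G$ that determines them.

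## 2. Previous Results

For fully interconnected systems, exact storage of order $n/\log n$ memories was analysed by McEliece, Posner, Rodemich, and Venkatesh [16]. At a small constant load, the following is known.

- The memories are surrounded by energy barriers (Newman [17]). Bovier and Gayrard [4] extended this to randomly diluted networks.
- A linear number of arbitrary errors is reduced to $ne^{-1/(4\alpha)}$ (Komlós and Paturi [11]). A positive fraction of errors must remain (Loukianova [14]).
- The replica calculation of Amit, Gutfreund, and Sompolinsky [1] predicts an error asymptotic to $\sqrt{\alpha/2\pi}\,e^{-1/(2\alpha)}$. Feng, Shcherbina, and Tirozzi [6] obtained this expression from rigorous estimates on stable states.

The closest work on general interconnections is that of Komlós and Paturi [12]. Let $\mu$ be the second largest absolute value of an eigenvalue of $G$.

- If $(m+\mu)/d$ is below a small constant, then a linear number of arbitrary errors is reduced to $\varepsilon n$, where $\varepsilon=e^{-cd/(m+\mu)}$. The number of synchronous steps is
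$$O\left(\log\log(1/\varepsilon)+\frac{\log(1/\varepsilon)}{\log[d/(\mu\log(1/\varepsilon))]}\right).$$

They remark that the second eigenvalue can take the place of $\mu$. Löwe and Vermet [15] extended the method to irregular graphs, assuming an eigenvalue ratio of order at most $1/\log n$ for exact recall. Neither paper identifies the constant in the exponent. Kim [9] observed in simulations that clustering impairs recall.

## 3. Residual Errors—Summary

We find that two different features of the graph are at work. The second eigenvalue $\lambda_2$ controls whether errors are corrected, and how quickly.

- If $\lambda_2\le\theta d$ with $\theta<1/2$, the residual error is at most $e^{-cd/m}$, for all degrees and all small loads. The factor $\log(1/\varepsilon)$ also disappears from the denominator of the time bound.

The number of errors that remain depends instead on the *clustering coefficient* $\tau$, the probability that two distinct random neighbours of a random vertex are adjacent. Let $p$ be the probability that a given neuron is wrong after one step from the memory itself. Our main result, valid in the range stated in Theorem 2, is the following.

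- The largest residual error is $p+\frac1\pi(\tau/\alpha+2+O(\alpha))e^{-1/\alpha}$.
- The smallest is given by the same formula with $0$ in place of $2$.

EXAMPLE 1. Take the Cartesian product of $K_{D+2}$ with a $D$-regular graph whose second eigenvalue is $O(\sqrt D)$. Then $d=2D+1$ and $\lambda_2=d/2+O(\sqrt d)$. Every neuron has a majority of its neighbours in its own clique. With one stored vector, reversing any union of these cliques gives a stable state. Thus the constant $1/2$ cannot be raised. (Compare [12, Example 2].)

EXAMPLE 2. Fix a large $D$, and take a triangle-free $D$-regular graph with second eigenvalue $O(\sqrt D)$. Replace its vertices by large sets of equal size, and its edges by complete bipartite graphs. If the sets are left independent, then $\tau=0$. If they are made into cliques, then $\tau$ is close to $(3D+1)/(D+1)^2$. Both graphs have $\lambda_2/d=O(D^{-1/2})$. At a common, sufficiently small load covered by Theorem 2, the best outcome on the second graph is worse than the worst outcome on the first.

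Section 4 fixes the notation, Section 5 states the theorems, and Section 6 proves them.

## 4. Spectra of Graphs

Let $V$ be the vertex set, $N(j)$ the neighbourhood of $j$, and $A$ the adjacency matrix, with eigenvalues $d=\lambda_1\ge\lambda_2\ge\cdots\ge\lambda_n$. Put
$$\lambda=\max(\lambda_2,1),\qquad P=A/d,\qquad M=W/d.$$
For an edge $jk$, let $\tau_{jk}=|N(j)\cap N(k)|/(d-1)$. The average of $\tau_{jk}$ over the edges is
$$\tau=\frac{\sum_i\lambda_i^3}{nd(d-1)}.$$

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The diagonal matrix with diagonal $x$ is $D_x$, and sets are identified with their indicator vectors. Splitting a vector supported on $R\subset V$ into its constant part and the orthogonal remainder gives the standard bound [12, Lemma 2]
$$\|D_RPD_R\|\le\lambda/d+|R|/n.\tag{1}$$

Call $R$ *$\kappa$-thin* if every vertex of $G$ has at most $\kappa d$ neighbours in $R$. In that case $PD_R$ has row sums at most $\kappa$ and column sums at most $1$, so
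$$\|PD_R\|\le\sqrt\kappa.\tag{2}$$

Finally, $\Omega_s$ is the set of vectors in $\{0,\pm1\}^n$ with at most $s$ non-zero entries. Logarithms are natural.

## 5. Results

Fix $0<\theta<1/2$. There are positive constants $\alpha_0,\rho,c,K$, depending only on $\theta$, for which the theorems below hold whenever
$$\lambda\le\theta d,\qquad 1\le m\le\alpha_0d.$$
Implied constants also depend only on $\theta$. The degree may stay bounded or grow as $n\to\infty$. Put $\varepsilon=e^{-c/\alpha}$.

THEOREM 1. *With probability $1-O(1/n)$, the following is true for every fundamental memory $v$ and every $\eta\in[\varepsilon,\rho]$. From any state within distance $\rho n$ of $v$, the synchronous system comes within distance $\eta n$ of $v$ in*
$$O\left(\log\log(1/\eta)+\frac{\log(1/\eta)}{\log(d/\lambda)}\right)$$
*steps, and it never exceeds that distance again.*

A state is *terminal* for $v$ if it lies within distance $\rho n$ of $v$ and is periodic under synchronous steps. Let $\varepsilon_+(v)n$ and $\varepsilon_-(v)n$ be the largest and smallest distances from $v$ to a terminal state. Thus $\varepsilon_+(v)$ is exactly the best residual error that can be guaranteed for all starting points in the ball.

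With $Z$ a sum of $(m-1)d$ independent uniform signs, put
$$p=\mathbf P(Z<-d)+\tfrac12\mathbf P(Z=-d).$$

THEOREM 2. *Suppose that*
$$\max\{d^{7/8},\,Kd/\log n\}\le m\le d/(K\log d).\tag{3}$$
*With probability $1-o(1)$, every fundamental memory $v$ satisfies*
$$\varepsilon_+(v)=p+\frac1\pi\left(\frac\tau\alpha+2+O(\alpha)\right)e^{-1/\alpha},\qquad
\varepsilon_-(v)=p+\frac1\pi\left(\frac\tau\alpha+O(\alpha)\right)e^{-1/\alpha}.$$

In this range, Stirling's formula gives $p=(1+O(\alpha))\sqrt{\alpha/2\pi}\,e^{-1/(2\alpha)}$. The graph therefore enters only at the order $p^2/\alpha^2$.

THEOREM 3. *With probability $1-O(1/n)$, every asynchronous run that starts within distance $\rho n/5$ of a fundamental memory ends in a stable state within distance $\varepsilon n$ of it. Under (3), with probability $1-o(1)$, the final fraction of errors in every such run lies between the two numbers*
$$p+\frac1\pi\left(\frac\tau\alpha+1\pm\frac12+O(\alpha)\right)e^{-1/\alpha}.$$

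*Remark.* For fixed $d$, the condition involving $n$ in (3) holds automatically as $n\to\infty$. The upper bound on $m$ keeps the errors far apart in $G$. We do not prove the expansion for a constant load with $d\to\infty$.

## 6. Proofs

The argument of [12] takes a union bound over all pairs of consecutive error sets. Dense subgraphs give the weakest tail bounds, and this is how $\mu$ enters the residual error. We keep that outline, but use the fact that a dense set is covered by a few neighbourhoods, so that there are few such sets. The covering idea goes back to Kleitman and Winston [10] and Sapozhenko [19]. Related counting arguments for randomly signed graphs appear in Bilu and Linial [2] and Latała [13].

The resulting estimates give Theorem 1. They also show that nearly all the errors of a terminal state occur at isolated vertices and isolated edges of a sparse random set. We compute the contribution of these to obtain Theorem 2.

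Put $\delta=(1-2\theta)/100$. The constant $\alpha_0$ is chosen last. Since $n>d\ge1/\alpha$, we may assume that $1/\alpha$, $d$, and $n$ are all large.

### 6.1. Tail Estimates

Besides Hoeffding's inequality, we use two standard bounds. For a real matrix $B$, let $Q(B)=\sum_i(\xi^i,B\xi^i)$, where the $\xi^i$ are at most $m$ independent uniform sign vectors. The Hanson–Wright inequality [18], applied to a block diagonal matrix, gives an absolute constant $C$ such that, for $\ell>0$,
$$\mathbf P\Big(|Q(B)|>m|\operatorname{tr}B|+C\big(\sqrt{m\ell}\,\|B\|_F+\ell\|B\|\big)\Big)\le2e^{-\ell}.\tag{4}$$
Taking $\xi^i=v^i$, we have $(y,Mx)=Q(D_yPD_x)$, and $D_yPD_x$ has trace zero.

Second, a convex $1$-Lipschitz function $\Psi$ of independent signs satisfies [3, Theorem 6.10]
$$\mathbf P(\Psi>\mathbf E\Psi+t)\le e^{-t^2/8}\qquad(t>0).\tag{5}$$

### 6.2. Estimates of Bilinear Forms

Let $L=\min(4/\alpha,c_1d)$, where $c_1\le1$ will be fixed in Lemma 2. Note that $L\ge c_1/\alpha$. An integer $s$ is *admissible* if $ne^{-L}\le s\le n$.

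Given a set $U$ of at most $2s$ vertices, we cover it greedily by neighbourhoods. At each stage we select a vertex with the most neighbours in the uncovered part of $U$. Let $R(\kappa)$ be the union of the neighbourhoods selected while this number exceeds $\kappa d$. At most $2s/(\kappa d)$ neighbourhoods are involved. Hence $|R(\kappa)|\le2s/\kappa$, the set $U\setminus R(\kappa)$ is $\kappa$-thin, and $R(\kappa)$ grows as $\kappa$ decreases.

Let $\mathscr R(s,\kappa)$ be the family of all unions of at most $2s/(\kappa d)$ neighbourhoods. It contains only the empty set unless $2s\ge\kappa d$. For admissible $s$, the inequality $\sum_{i\le f}\binom ni\le e^{2Lf}(1+e^{-2L})^n$ gives
$$|\mathscr R(s,\kappa)|\le\exp\{se^{-L}+4sL/(\kappa d)\}.\tag{6}$$

LEMMA 1. *There is an absolute constant $c_0$ such that, with probability at least $1-1/n$, for all admissible $s$ and all $x,y\in\Omega_s$,*
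$$|(y,Mx)|\le c_0\|D_yPD_x\|^{1/4}s.$$

*Proof.* Let $\kappa_*$ be the largest power of $1/2$ not exceeding $m^{-4/3}$, and let $\kappa$ range over the powers of $1/2$ in $[\kappa_*,1]$. Then $L\le4d/m\le8\kappa^{3/4}d$. Say that a pair $x,y\in\Omega_s$ has *level* $\kappa$ if both supports lie in one member of $\mathscr R(s,\kappa)$ and
$$\|D_yPD_x\|^2\le2\kappa,\qquad\|D_yPD_x\|_F^2\le2\kappa s/d.$$
By (6), the number of such pairs is at most $|\mathscr R(s,\kappa)|(4e/\kappa)^{2s}\le\exp(C_1s\kappa^{-1/4})$, with $C_1$ absolute. Apply (4) with $\ell=(C_1+100)s\kappa^{-1/4}$. Except with probability $2\exp(-100s\kappa^{-1/4})$, all pairs of level $\kappa$ satisfy
$$|(y,Mx)|\le C_2\kappa^{1/4}s,\tag{7}$$
with $C_2$ absolute.

Only the case $2s\ge\kappa d$ needs this estimate. There,
$$s\kappa^{-1/4}\ge\max(s,L/16)\ge(s+L)/17\ge(\log n)/17.$$
There are at most $n^2$ choices of $(s,\kappa)$, so (7) holds for all of them with probability at least $1-1/n$.

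Now take any $x,y\in\Omega_s$, and put $\vartheta=\|D_yPD_x\|\le1$. If $\vartheta\le m^{-4/3}$, the entrywise bound $|M_{jk}|\le mP_{jk}$ gives $|(y,Mx)|\le m\vartheta s\le\vartheta^{1/4}s$.

Otherwise, let $\kappa_0$ be the power of $1/2$ in $[\vartheta,2\vartheta)$, and put $\kappa_i=2^{-i}\kappa_0$, ending at $\kappa_k=\kappa_*$. Cover the union of the two supports greedily, and let $x_i,y_i$ be the restrictions of $x,y$ to $R(\kappa_i)$. Then
$$\begin{aligned}(y,Mx)={}&(y_0,Mx_0)+\sum_{i=1}^k\big[(y_i-y_{i-1},Mx_i)+(y_{i-1},M(x_i-x_{i-1}))\big]\\&+(y-y_k,Mx)+(y_k,M(x-x_k)).\end{aligned}$$
The first pair has level $\kappa_0$, since at most $\vartheta ds$ ordered edges join the supports. In each pair with index $i$, one vector has a $2\kappa_i$-thin support, so the pair has level $\kappa_i$ by (2). In each of the last two terms, one vector has a $\kappa_*$-thin support, so the term is at most $m\kappa_*s\le\vartheta^{1/4}s$ in absolute value. Summing (7) over the levels completes the proof. ∎

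To reach every $\theta<1/2$, we need a bound that does not lose a constant factor.

LEMMA 2. *There are constants $c_1>0$ and $0<\rho\le\delta$ such that, with probability at least $1-2/n$, for all admissible $s\le2\rho n$ and all $x,y\in\Omega_s$,*
$$|(y,Mx)|\le(\theta+2\delta)s.$$

*Proof.* Choose $\kappa<1$ with $2c_0\kappa^{1/8}\le\delta/4$, and put $\rho=\kappa\delta/4$. Cover the union of the supports greedily. By (2) and Lemma 1, restricting $x$ and $y$ to $R(\kappa)$ changes $(y,Mx)$ by at most $\delta s/4$. It remains to treat vectors supported on a member of $\mathscr R(s,\kappa)$, where $2s\ge\kappa d$.

Fix such a set $R$. Write $t=2s/\kappa$ and $P_R=D_RPD_R$. Then $|R|\le t$ and $\|P_R\|_F^2\le t/d$, and (1) gives $\|P_R\|\le\theta+\delta$. Let $\Pi$ be the orthogonal projection onto the eigenvectors of $P_R$ whose eigenvalues exceed a small constant $\gamma$ in absolute value. Its rank is at most $t/(\gamma^2d)$, and the absolute values of these eigenvalues sum to at most $t/(\gamma d)$.

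*Small eigenvalues.* The matrix $B=D_y(P_R-P_R\Pi)D_x$ satisfies $\|B\|\le\gamma$ and $\|B\|_F^2\le t/d$. Since $P_R$ has zero diagonal, $|\operatorname{tr}B|\le t/(\gamma d)$. Apply (4) with $\ell=4t$ to the at most $9^t$ pairs $x,y$. Except with probability $2e^{-s}$, they all satisfy
$$|Q(B)|\le t(\alpha/\gamma+2C\sqrt\alpha+4C\gamma)\le\delta s/4,$$
if first $\gamma$ and then $\alpha_0$ are chosen small enough.

*Large eigenvalues.* We have $|Q(D_yP_R\Pi D_x)|\le(\theta+\delta)\Psi^2$, where
$$\Psi^2=\max_{x\in\Omega_s}\sum_i|\Pi D_xv^i|^2.$$
Equivalently, $\Psi$ is the maximum, over unit vectors $f=(f^1,\dots,f^m)$ in $(\operatorname{range}\Pi)^m$, of
$$\Psi_f=\max_{x\in\Omega_s}\sum_jx_j\sum_if^i_jv^i_j.$$
For fixed $f$, this is a convex $1$-Lipschitz function of the memories, and $\mathbf E\Psi_f\le\sqrt s$ by Cauchy–Schwarz.

Put $\delta_1=\delta/20$. The space of vectors $f$ has dimension at most $\alpha t/\gamma^2$, so its unit sphere has a $\delta_1$-net of size at most $(3/\delta_1)^{\alpha t/\gamma^2}$. For small $\alpha_0$, (5) shows that $\Psi_f\le(1+\delta_1)\sqrt s$ throughout the net, except with probability $e^{-\delta_1^2s/10}$. Since $\Psi_f$ is a seminorm in $f$, it follows that
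$$\Psi^2\le\left(\frac{1+\delta_1}{1-\delta_1}\right)^2s\le(1+\delta/2)s.$$
The three contributions add up to at most $(\theta+2\delta)s$.

Finally, take $c_1=\kappa\delta_1^2/200$. Since $L$ is large, (6) leaves at most $e^{\delta_1^2s/40}$ choices for $R$. Also, $n\le se^L\le se^{\delta_1^2s/100}$. Apart from the failure of Lemma 1, the total probability of failure is therefore at most
$$\frac1n\sum_{s\ge\kappa d/2}3se^{-\delta_1^2s/25}\le\frac1n.\qquad∎$$

Put $q=2(\theta+2\delta)/(1-3\delta)$, so that $q\le1-90\delta$.

COROLLARY 1. *Assume the conclusions of Lemmas 1 and 2. Let $z\in\{0,\pm1\}^n$ have $r\le\rho n$ non-zero entries, and put $s=r+ne^{-L}$. The number of $j$ with $|(Mz)_j|\ge(1-3\delta)/2$ is at most*
$$s\min\{q,\ 3c_0(\lambda/d+2s/n)^{1/4}\}.$$

*Proof.* We may assume $r\ge1$. Then $s'=\max(r,\lceil ne^{-L}\rceil)$ is admissible, and $s'\le s\le2\rho n$. If there were $s'$ such coordinates, the signs of $Mz$ on them would form a vector contradicting Lemma 2. So the signs of $Mz$ on all such coordinates form a vector $y\in\Omega_{s'}$. Apply both lemmas to $(y,Mz)$, and use (1). ∎

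### 6.3. Error Correction Lemma

Consider one memory, say $v=v^1$. The vectors $u_j=(v_jv^i_j)_{2\le i\le m}$ are uniform, and they are independent of one another and of $v$. For an edge $jk$ and a vertex $j$, put
$$g_{jk}=v_jW_{jk}v_k=1+(u_j,u_k),\qquad h_j=v_j(Mv)_j=\frac1d\sum_{k\in N(j)}g_{jk}.$$
Let $I(x)$ be the set of neurons at which $x$ differs from $v$. Write $x=v-2z$, so that $z\in\{0,\pm1\}^n$ has support $I(x)$. Then
$$v_j(Mx)_j=h_j-2v_j(Mz)_j=h_j-\frac2d\sum_{k\in N(j)\cap I(x)}g_{jk}.\tag{8}$$
Neuron $j$ is wrong after the next step exactly when (8) is negative, or when it is zero and $v_j=-1$. Each wrong neighbour changes (8) by at most $2\alpha$.

Let $S=\{j:|h_j-1|\ge\delta\}$.

LEMMA 3. *If $c$ is small enough, then $e^{-L}\le\varepsilon^2$, and with probability at least $1-1/n$ every memory satisfies*
$$|S|\le\varepsilon^2n,\qquad\sum_{j\in S}|h_j-1|\le\varepsilon^2n.$$

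*Proof.* There is a constant $c_2>0$ such that
$$\mathbf P\Big(\sum_jy_j(h_j-1)\ge\delta r\Big)\le2e^{-c_2r/\alpha}\tag{9}$$
for $y\in\Omega_r$, in either of two situations.

(a) $\|D_yP\|\le2\alpha$. The sum is then $Q(D_yP)$ for $m-1$ sign vectors, and $\|D_yP\|_F^2\le r/d$. Use (4).

(b) The vertices in the support of $y$ are at pairwise distance at least $3$. The sum then consists of at most $rmd$ independent terms $\pm1/d$. Use Hoeffding's inequality.

We next partition $V$, without reference to the memories, into at most $\alpha^{-9}$ classes on each of which (a) or (b) applies. If $\alpha<d^{-1/4}$, properly colour the square of $G$ with $d^2+1$ colours. Otherwise, colour $V$ at random with $k=\lceil\alpha^{-2}\rceil\le2\sqrt d$ colours. The event that a given neighbourhood contains some colour more than $2d/k$ times has probability at most $ke^{-d/(3k)}$. It is independent of all but $d^2$ of the other such events. Since $e(d^2+1)ke^{-d/(3k)}\le1$, the local lemma [5] gives a colouring with none of these events. Its classes are $2\alpha^2$-thin, and (2) applies.

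Put $L_0=c_2/(4\alpha)$ and $r=\lceil ne^{-L_0}\rceil$. Then $|\Omega_r|\le e^{(L_0+2)r}$ and $m\le n\le e^{(L_0+1)r}$. With probability at least $1-1/n$, the event in (9) therefore fails for all memories and all $y\in\Omega_r$ supported in a single class.

In that case, each class contains at most $r-1$ members of $S$. If it contains any, their deviations $|h_j-1|$ sum to less than $\delta r\le r-1$. Both quantities in the lemma are thus at most $\alpha^{-9}ne^{-L_0}\le ne^{-L_0/2}$. Take $c=\min(c_1/2,c_2/16)$. ∎

From now on, we assume the conclusions of Lemmas 1–3 in all deterministic arguments. Probabilities and expectations remain unconditional.

MAIN LEMMA. *Let $\varepsilon\le\sigma\le\rho$. One synchronous step takes every state within distance $\sigma n$ of a memory to a state within distance $f(\sigma)n$ of it, where, for an absolute constant $c_3$,*
$$f(\sigma)=\sigma\min\{1-\delta,\ c_3(\lambda/d+\sigma)^{1/4}\}.$$

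*Proof.* By (8), a neuron outside $S$ can be wrong after the step only if $|(Mz)_j|\ge(1-\delta)/2$. By Corollary 1 and Lemma 3, the new fraction of errors is at most
$$\varepsilon^2+(\sigma+\varepsilon^2)\min\{q,\ 3c_0(\lambda/d+4\sigma)^{1/4}\}.$$
Now use $\varepsilon\le\sigma\le\delta$ and $q\le1-90\delta$. ∎

### 6.4. Energy-Barrier Lemma

ENERGY-BARRIER LEMMA. *If $x$ is at distance $r\le\rho n$ from a memory $v$, then*
$$0.4r-2\varepsilon^2n\le\frac{\mathscr E(x)-\mathscr E(v)}{2d}\le1.6r+2\varepsilon^2n.$$

*Proof.* The middle expression equals $\sum_{j\in I(x)}h_j-(z,Mz)$. By Lemma 3, the sum differs from $r$ by at most $\delta r+\varepsilon^2n$. By Lemma 2, $|(z,Mz)|\le(r+\varepsilon^2n)/2$. ∎

### 6.5. Two-Neuron Lemma

In this subsection and the next, assume (3) with $K\ge100$. In particular,
$$m\ge\alpha^{-7},\qquad d\le e^{1/(K\alpha)},\qquad n\ge e^{K/\alpha},\qquad L=4/\alpha.$$

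Let $e_j$ be the indicator that $j$ is wrong after one step from $v$. Then $\mathbf Ee_j=p$. For $k\in N(j)$, let $e_j+\Delta_{jk}$ be the same indicator when the starting state is $v$ with neuron $k$ reversed. By (8), $\Delta_{jk}$ is zero or has the sign of $g_{jk}$.

If all other neighbours of $j$ and $k$ stay correct, their error indicators $y_j,y_k$ evolve by the rule
$$y_j\leftarrow e_j+\Delta_{jk}y_k,\qquad y_k\leftarrow e_k+\Delta_{kj}y_j.\tag{10}$$
Call the edge *free* if $\Delta_{jk}\Delta_{kj}=1$. Otherwise this product is zero. Put $\bar e_{jk}=e_j+\Delta_{jk}/2$, and consider the number
$$e_j+e_k+\Delta_{jk}\bar e_{kj}+\Delta_{kj}\bar e_{jk}.\tag{11}$$
Inspection of (10) gives three cases.

- If the edge is not free, the pair reaches a unique fixed point in two steps. Its number of errors is (11).
- If the edge is free and $g_{jk}>0$, the rule exchanges $y_j$ and $y_k$. Its fixed points have $0$ or $2$ errors.
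- If the edge is free and $g_{jk}<0$, the rule sends $(y_j,y_k)$ to $(1-y_k,1-y_j)$. Its fixed points have one error.

On a free edge, all four states have period at most two, and (11) equals $1$.

TWO-NEURON LEMMA. *For every edge $jk$,*
$$\mathbf E(\Delta_{jk}\bar e_{kj})=\left(1+\frac{\tau_{jk}}\alpha+O(\alpha)\right)\frac{e^{-1/\alpha}}{\pi d}.$$
*For each of the two signs, the probability that $jk$ is free and $g_{jk}$ has that sign is $(1+O(\alpha))e^{-1/\alpha}/(\pi d)$.*

*Proof.* Condition on $u_j$ and $u_k$. Write
$$g=g_{jk},\quad\omega=g-1,\quad d'=d-1,\quad m'=m-1,\quad N=d'm',$$
and let $a=dh_j-g$ and $b=dh_k-g$. The vector $(a-d',b-d')$ is a sum of fixed vectors $w$ with independent random signs. The vectors $(1,1)$ and $(1,-1)$ occur $\tau_{jk}d'(m'+\omega)/2$ and $\tau_{jk}d'(m'-\omega)/2$ times, respectively. Each of $(1,0)$ and $(0,1)$ occurs $(1-\tau_{jk})N$ times. Thus $a$ and $b$ have a prescribed parity, and their covariance matrix is
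$$\Gamma=N\begin{pmatrix}1&r\\r&1\end{pmatrix},\qquad r=\tau_{jk}\omega/m'.$$
Triangles enter the calculation through $r$.

Let $H(t)$ equal $1,\frac12,0$ for $t<0$, $t=0$, $t>0$, respectively. Averaging over the independent signs $v_j,v_k$, which decide ties, replaces $\Delta_{jk}\bar e_{kj}$ by $\phi(a)\psi(b)$ and $\Delta_{jk}\Delta_{kj}$ by $\phi(a)\phi(b)$. Here
$$\phi(t)=H(t-g)-H(t+g),\qquad\psi(t)=\tfrac12\big(H(t-g)+H(t+g)\big).$$
The function $\phi$ is even, and its sum over either parity class of integers is exactly $g$. The function $\psi-H$ is odd. Both $\phi$ and $\psi-H$ vanish outside $[-|g|,|g|]$.

*Truncation.* The exponential Markov inequality with parameter $1/m'$ gives, for all real $t$,
$$\mathbf P(a+b\le t\mid u_j,u_k)\le\exp\{t/m'-(1-r)/\alpha\}.$$
Moreover, $|r|/\alpha\le|\omega|/\sqrt m$, and $\omega$ is a sum of $m'$ independent signs. At a total cost of $e^{-1/\alpha}e^{-\Omega(\log^2d)}$, which is negligible, we may therefore restrict both expectations to the range
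$$|\omega|\le\sqrt m\log d,\qquad|a|\le|g|,\qquad-m\log^2d\le b\le|g|.\tag{12}$$
Put $\zeta=\alpha^{-2}m^{-1}\log^6d$. Since $m\ge d^{7/8}$, we have $|g|\zeta=O(\alpha)$ in this range.

*Point probabilities.* Fix values $a,b$ of the correct parity in (12), and let $\wp(a,b)$ be their conditional probability. Put $o=(a-d',b-d')$ and $t=\Gamma^{-1}o$, so that $|t|=O((\log d)/m)$. Fourier inversion gives
$$\wp(a,b)=\frac1{\pi^2}\int_{(\mathbf R/\pi\mathbf Z)^2}e^{-(t+\mathrm iy)\cdot o}\prod_w\cosh\big((t+\mathrm iy)\cdot w\big)\,dy.$$
Relative to its value at $y=0$, the integrand has modulus at most $\exp\{-\frac14\sum_w\sin^2(y\cdot w)\}$. Either both diagonal vectors or both coordinate vectors occur at least $N/5$ times. Hence this ratio is $e^{-\Omega(N^{1/3})}$ outside the discs of radius $N^{-1/3}$ about $(0,0)$ and $(\pi/2,\pi/2)$.

On the first disc, the logarithm of the integrand is
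$$-\tfrac12(o,\Gamma^{-1}o)-\tfrac12(y,\Gamma y)+O\big(N|t|^4+N|y|^4\big).$$
If $\tau_{jk}<1$, each coordinate vector occurs at least $m'$ times, so the ratio on the second disc is $e^{-\Omega(m)}$. In this case put $\chi=0$. If $\tau_{jk}=1$, translation by $(\pi/2,\pi/2)$ multiplies the integrand by a sign $\chi=\chi(a,b)$, which alternates as $b$ increases by $2$. In both cases,
$$\wp(a,b)=\frac{2}{\pi N\sqrt{1-r^2}}\,e^{-(o,\Gamma^{-1}o)/2}\big(1+\chi+O(\zeta)\big).$$

In the range (12), the exponent satisfies
$$\begin{aligned}\tfrac12(o,\Gamma^{-1}o)&=\frac{d'-a-b}{m'(1+r)}+\frac{a^2+b^2-2rab}{2N(1-r^2)}\\&=\frac{1-r}\alpha-\frac{a+b-rb}m+\frac{\alpha b^2}{2m^2}+O(\zeta).\end{aligned}$$
Writing $E(b)=\exp\{b/m-\alpha b^2/(2m^2)\}$, we obtain
$$\wp(a,b)=\frac{2e^{-1/\alpha}}{\pi md}E(b)\left[(1+\chi)\left(1+\frac am+\frac r\alpha-\frac{rb}m\right)+O(\zeta)\right].\tag{13}$$

*Summation.* The functions $\psi(b)E(b)$ and $(b/m)\psi(b)E(b)$ have total variation $O(1)$. Their sums over a parity class therefore equal half their integrals up to $O(1)$, and their alternating sums are $O(1)$. Since $\psi-H$ is odd, replacing $\psi$ by $H$ changes the integrals by $O(g^2/m)$.

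Put $J_i=\int_0^\infty t^ie^{-t-\alpha t^2/2}\,dt$. Then $J_0+\alpha J_1=1$ and $J_1\le1$. From (13),
$$\sum_b\psi(b)\wp(a,b)=\frac{e^{-1/\alpha}}{\pi d}\left[J_0\left(1+\frac am\right)+\frac r\alpha(J_0+\alpha J_1)+O(\zeta)\right].$$
Multiply by $\phi(a)$ and sum over $a$. The term $a/m$ cancels, leaving
$$\frac{e^{-1/\alpha}}{\pi d}\left[gJ_0+\frac{gr}\alpha+O(\alpha)\right].$$
Now $\mathbf Eg=1$ and $\mathbf E(gr)=\tau_{jk}$. The restriction on $\omega$ changes these moments by $e^{-\Omega(\log^2d)}$. As $J_0=1+O(\alpha)$, the first assertion follows.

For $|a|,|b|\le|g|$, formula (13) reads $\wp(a,b)=2e^{-1/\alpha}(1+\chi+O(\alpha))/(\pi md)$. An alternating sum of $\phi$ is $O(1)$, so
$$\sum_{a,b}\phi(a)\phi(b)\wp(a,b)=\frac{2e^{-1/\alpha}}{\pi md}\big[(1+O(\alpha))g^2+O(|g|)\big].$$
The expectation of $g^2$ on either of the events $g>0$ and $g<0$ is $m/2+O(\sqrt m)$. This proves the second assertion. ∎

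### 6.6. Isolation Lemma

Let $F$ be the number of free edges, and let $F_+$ be the number of those with $g_{jk}>0$. Put
$$T=\sum_je_j+\sum_j\sum_{k\in N(j)}\Delta_{jk}\bar e_{kj}.$$

ISOLATION LEMMA. *With probability $1-o(1)$, the following statements hold for every memory, up to additive errors $O(\alpha e^{-1/\alpha}n)$. The largest and smallest numbers of errors in a terminal state are $\mathbf ET+\mathbf EF$ and $\mathbf ET-\mathbf EF$. The number of errors in a stable terminal state lies between $\mathbf ET-\mathbf EF_+$ and $\mathbf ET+\mathbf EF_+$.*

*Proof.* We use the theorem of Goles and Olivos [7] that every synchronous cycle of a threshold network with symmetric weights has length one or two. By the main lemma, terminal states exist, they lie within distance $\varepsilon n$ of $v$, and their successors are terminal.

*Exceptional vertices.* Let $\nu=\lfloor\delta/\alpha\rfloor$, and call a vertex *crowded* if it has at least $\nu$ neighbours in $S$. Every $y\in\Omega_\nu$ has $\|D_yP\|\le\sqrt{\nu/d}\le\alpha$. By (9), a given vertex is crowded with probability at most
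$$2(2d)^\nu e^{-c_2\nu/\alpha}\le e^{-5/\alpha},$$
provided $K$ is large and $\alpha_0$ is small. Let $X$ be the set of neighbours of crowded vertices. Then $\mathbf E|X|\le ne^{-4/\alpha}$, and every vertex has fewer than $\nu$ neighbours in $S_0=S\setminus X$. In particular, errors inside $S_0$ change (8) by at most $2\delta$.

Let $Y=\{j:h_j\le2\delta\}$, a subset of $S$. We have shown:

$(*)$ A neuron outside $Y$ whose wrong neighbours all lie in $S_0$ is correct after the next step.

Let $X'$ be the union of the components of $G[Y]$ with at least three vertices. Fix three distinct vertices $j,k,l$, and condition on $u_j,u_k,u_l$. Except with probability $3e^{-m/20000}$, their pairwise inner products are at most $m/100$. In that case, $d(h_j+h_k+h_l-3)$ differs by at most $6m$ from a linear form in independent signs whose squared coefficients sum to at most $3.06md$. If all three vertices lie in $Y$, this form is at most $-2.9d$. Hoeffding's inequality now gives
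$$\mathbf P(j,k,l\in Y)\le e^{-1.37/\alpha}+3e^{-m/20000}\le e^{-4/(3\alpha)}.$$
A vertex belongs to at most $2d^2$ connected triples, so $\mathbf E|X'|\le2d^2ne^{-4/(3\alpha)}$.

Each of $|X|,|X'|,T,F,F_+$ is a sum over vertices of terms of size $O(d)$, each determined by the memories within distance $3$ of its vertex. The variances are therefore $O(nd^8)$. By Chebyshev's inequality, all five quantities are within $n^{2/3}$ of their means, for all memories, except with probability $O(d^9n^{-1/3})=o(1)$. Assume this, and note that $n^{2/3}\le ne^{-4/\alpha}$.

*Errors outside $S_0$.* Let $r$ be the maximum of $|I(x)\setminus S_0|$ over the terminal states. Take a terminal state $x=v-2z$, and let $z'$ be the restriction of $z$ to $V\setminus S_0$. Suppose that $j\notin S_0\cup X$ is wrong after the next step. Then $h_j>1-\delta$, and (8) forces $|(Mz')_j|\ge(1-3\delta)/2$. Every terminal state is the successor of a terminal state, so Corollary 1 gives
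$$r\le|X|+q(r+ne^{-L}).$$
Hence $r=O(ne^{-4/\alpha})$.

*Counting the errors.* Fix a terminal state $x$ with successor $x'$, and put
$$U=X\cup X'\cup\big((I(x)\cup I(x'))\setminus S_0\big).$$
Then $|U|=O(d^2ne^{-4/(3\alpha)})$. The states $x$ and $x'$ succeed each other. By $(*)$, a neuron outside $Y$ with no neighbour in $U$ is correct in both.

Call a component of $G[Y]$ *clean* if its distance from $U$ exceeds $2$. A clean component lies in $S_0$ and has one or two vertices. All its outside neighbours are correct in $x$ and $x'$. Thus a clean single vertex $j$ carries $e_j$ errors, and a clean edge follows the rule (10).

Every non-zero term of $T$, and every free edge, involves only vertices with $h_j\le2\alpha$. These belong to $Y$, so $T$, $F$, and $F_+$ split into contributions of the components of $G[Y]$. A component consisting of one edge contributes (11) to $T$. The contributions of the components that are not clean, and the number of errors outside clean components, are
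$$O(d^3|U|)=O(\alpha e^{-1/\alpha}n).$$
Up to this error, the three cases following (11) give $T-F\le|I(x)|\le T+F$. If $x$ is stable, they give the same bounds with $F_+$ in place of $F$.

*Attaining the bounds.* Change $x$ arbitrarily on the clean free edges. Change $x'$ on those edges to the images of the new values under (10). We claim that the two new states again succeed each other.

A neuron that is neither on nor adjacent to an altered edge receives the same input as before. An outside neighbour of an altered edge is not in $Y$ and has no neighbour in $U$. Its wrong neighbours, old and new, all lie in $S_0$, so it stays correct by $(*)$. The altered edges themselves follow (10), which is an involution on a free edge. This proves the claim.

The new states have at most $\varepsilon n+|S|\le\rho n$ errors, so they are terminal. Making both ends of every clean free edge wrong attains $T+F$, and making both ends correct attains $T-F$, up to the stated error. ∎

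### 6.7. Proofs of the Theorems

For Theorem 1, put $\sigma_0=\rho$ and $\sigma_{t+1}=\max(\eta,f(\sigma_t))$. By the main lemma, the distance from $v$ at time $t$ is at most $\sigma_tn$. Once $\sigma_t$ equals $\eta$, it stays there. Choose $c_4>0$ so that $c_3(2y)^{1/4}\le y^{1/5}$ for $0<y\le c_4$.

If $\lambda/d>c_4$, the factor $1-\delta$ gives $O(\log(1/\eta))$ steps. This suffices, because $\log(d/\lambda)$ is then bounded. Otherwise, $\sigma_t\le c_4$ after $O(1)$ steps, and from then on
$$f(\sigma_t)\le\sigma_t\max(\sigma_t,\lambda/d)^{1/5}.$$
Until $\eta$ is reached, each step either multiplies $\log(1/\sigma_t)$ by at least $6/5$ or adds at least $\frac15\log(d/\lambda)$ to it. The two kinds of steps account for the two terms of the time bound.

For Theorem 2, sum the two-neuron lemma over the edges. This gives
$$\mathbf ET=np+\frac n\pi\left(\frac\tau\alpha+1+O(\alpha)\right)e^{-1/\alpha},$$
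$$\mathbf EF=\frac n\pi(1+O(\alpha))e^{-1/\alpha},\qquad\mathbf EF_+=\frac n{2\pi}(1+O(\alpha))e^{-1/\alpha}.$$
The isolation lemma now yields both formulas.

For Theorem 3, the energy-barrier lemma shows that every state within distance $\rho n/5$ of $v$ has lower energy than every state at distance $\lfloor\rho n\rfloor$. An asynchronous run changes one neuron at a time and never gains energy, so it ends in a stable state within distance $\rho n$. That state is terminal. The main lemma places it within distance $\varepsilon n$, and under (3) the isolation lemma gives the finer bounds. ∎
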